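\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf The Power and Limits of Randomization in Agent-Constrained Facility Location with Max-Variant Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
In the agent-constrained facility location game, $k\ge2$ facilities are placed at the locations reported by $k$ distinct agents out of $n>k$. We study the social cost in the max-variant, where each agent pays its distance to the farthest facility. The optimal deterministic approximation ratio on the line is known to be $k+1$, while randomized mechanisms were understood only for $k=2$ on the line.

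We show that the power of strategyproof-in-expectation mechanisms depends sharply on the geometry. On trees we achieve the ratio $1+\frac{n-1}{n-k+1}$, which is best possible over the class of trees for every $n$ and $k$. For a norm whose unit ball has $p$ facets we achieve a ratio below $2p-1$ whenever $n\ge 2k$. In contrast, in Euclidean space of sufficiently large dimension (depending on $n$ and $k$), every such mechanism has ratio greater than $2k-n$. In the worst case over $n$, the optimal ratio is therefore $k/2+1$ on the line and on trees, and it lies between $k-1$ and $k+1$ in general metric spaces, where $k+1$ is achieved by ignoring the reports. Finally, if an $\varepsilon$ fraction of the facilities, in expectation, may share an agent with another facility, then the ratio $1+3/\varepsilon$ is achievable in every metric space.

\medskip
\noindent{\bf Keywords:} Mechanism design; Facility location; Randomization; Peer selection.
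\end{abstract}

\section{Introduction}\label{sec:intro}

Imagine that you chair a club whose next $k$ meetings must be hosted by $k$ different members. Each member proposes a venue, and judges the programme by the longest trip that it requires. You could draw the hosts by lot. Nobody would then have a reason to lie, but a single remote host spoils the programme for everyone, and with $k$ draws you are likely to get one. You could instead leave out the members whose venues are remote. They will then propose central venues, since a member who becomes a host may displace exactly the host it finds least convenient. Can you keep the outliers out while giving them no reason to hide?

This is the max-variant of the \emph{agent-constrained} facility location game of \citet{DLV}, a model of approximate mechanism design without money \citep{PT} in which the reports determine both the preferences and the feasible solutions. They proved that the best deterministic approximation ratio on the line is $k+1$, and that randomization lowers it from $3$ to $2$ when $k=2$. They asked about randomized mechanisms for more facilities, and about bounds that depend on the number of agents. We take up both questions, on the line and beyond it. On trees and in polyhedral norms, outliers can be removed truthfully by a lottery that looks the same from every point of the space. In high-dimensional Euclidean space this is impossible when a clear majority of the agents must be hosts, and drawing lots is then optimal up to a constant factor.

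\subsection{Our Model}

There is a metric space $(X,d)$, a set $N=\{1,\dots,n\}$ of agents, and $k$ facilities, where $2\le k<n$. An \emph{instance} specifies a private location $x_i\in X$ for each agent $i$; locations may coincide. A \emph{solution} is a set $S\subseteq N$ of $k$ \emph{hosts}, and one facility is placed at the location reported by each host. The \emph{individual cost} of an agent is the distance from its true location to the farthest facility. Under truthful reports, the individual cost and the \emph{social cost} are
\[
\cost_i(S)=\max_{j\in S}d(x_i,x_j)
\qquad\text{and}\qquad
\SC(S)=\sum_{i\in N}\cost_i(S).
\]

A \emph{mechanism} maps the reports to a probability distribution over solutions. It is \emph{strategyproof-in-expectation} if no agent can lower its expected cost by misreporting, whatever the others report. It is \emph{universally strategyproof} if it is a fixed distribution over deterministic strategyproof mechanisms. Its \emph{approximation ratio}, for given $n$ and $k$, is the least $\rho$ such that $\E[\SC(S)]\le\rho\cdot\min_{S'}\SC(S')$ in every instance. Our baseline is the {\sc Blind-Lottery} mechanism, which chooses $k$ hosts uniformly at random.

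A \emph{tree} is the shortest-path metric of an edge-weighted tree, and agents may be located anywhere on its edges. A norm on $\R^D$ is \emph{polyhedral with $p$ facets} if $\|v\|=\max_{1\le f\le p}\langle a_f,v\rangle$ for some vectors $a_1,\dots,a_p$. For example, $p=2D$ for the $\ell_\infty$ norm, and $p=4$ for the Manhattan plane.

\subsection{Our Contribution}

Table~\ref{tab:overview} summarizes our main bounds.

\renewcommand{\arraystretch}{1.5}
\begin{table}[t]
\centering
\begin{tabular}{c|c|c}
 & Given $n$ and $k$ & Worst case over $n$\\ \hline
Line & $\le 1+\frac{n-1}{n-k+1}$ & $\frac k2+1$\\
Trees & $1+\frac{n-1}{n-k+1}$ & $\frac k2+1$\\
Norms with $p\le k$ facets & $\le 1+\frac{(p-1)(n-1)}{n-k+p-1}$ & $\big[\frac k2+1,\ k+1-\frac kp\big]$\\
Euclidean (all dimensions), general metrics & $\big(2k-n,\ 1+\frac{k(n-1)}{n}\big]$ & $(k-1,\ k+1]$\\ \hline
\end{tabular}
\caption{The best approximation ratio that strategyproof-in-expectation mechanisms can guarantee on every space of a class. A single expression without an inequality sign is a tight bound.}
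\label{tab:overview}
\end{table}

In Section~\ref{sec:trees} we introduce the {\sc Peeling} mechanism for trees and polyhedral norms. Rank the agents by their distance from any point of the space. Under {\sc Peeling}, the rank of the farthest host has a distribution that depends neither on the point nor on the reports. This gives strategyproofness, as well as a ratio that does not grow with $k$ as long as $k/n$ is bounded away from $1$. The ratio is exactly optimal over the class of trees, and it is below $3$ on trees when $n\ge2k$. We also show that no universally strategyproof mechanism beats {\sc Blind-Lottery} on a star with $n$ leaves. \citet{DLV} observed that their optimal mechanism for the sum-variant uses location-dependent probabilities; here, going beyond fixed mixtures gains a factor of order $k$.

In Section~\ref{sec:general} we prove our main impossibility result. For every $n$ and $k$, there is a Euclidean space in which every strategyproof-in-expectation mechanism has ratio greater than $2k-n$. No anonymity, continuity or ordinality is assumed. For $n=3k/2$, for instance, the optimal ratio is below $4$ on every tree but above $k/2$ in Euclidean space of high dimension. The proof builds one instance in which, for every $j$ simultaneously, agent $j$ must be excluded essentially as often as if all agents after it had united against it. Comparing this instance with instances made of two smaller copies of it shows that a lone outlier must often be a host.

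In Section~\ref{sec:sharing} we show that this impossibility rests on having exactly $k$ distinct hosts. If we ask for at most $k$ hosts, and at least $(1-\varepsilon)k$ in expectation, then a universally strategyproof mechanism achieves the ratio $1+3/\varepsilon$ in every metric space, for all $n$ and $k$. In the worst case over $n$, the order $1/\varepsilon$ is optimal for $1/k\le\varepsilon\le1/16$.

Our impossibility result is informative only for $n<2k$, and its dimension depends on $n$ and $k$. With exactly $k$ hosts, we do not settle general metric spaces for $n\ge 2k$, or Euclidean spaces of a fixed dimension $D\ge2$.

\subsection{Related Work}

The closest work is that of \citet{DLV}. For $n=3$ and $k=2$ on the line, {\sc Peeling} is their {\sc Uniform} mechanism, and our Theorem~\ref{thm:star} gives their lower bound of $2$. \citet{DKV} studied deterministic mechanisms on the line in a distributed version of the model; their max-variant bounds are also linear in $k$. For a single facility, mechanisms that choose a reported location include random dictatorship \citep{AFPT} and the mechanisms of \citet{Meir}. \citet{CS} bounded the distortion of choosing a committee from among the voters on a line, where the obstacle is ordinal information.

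The max-variant has also been studied with a fixed set of candidate locations \citep{Zhao,LV}. In that model, \citet{GA} achieved a deterministic ratio of $3$ on the line for every $k$, and pointed out the contrast with the agent-constrained model. For two facilities with fixed candidates, \citet{KV} proved lower bounds by using general metrics to realize arbitrary rankings and applying the Gibbard--Satterthwaite theorem. Our lower bound also uses a space in which agents can have many different preferences. However, our voters are also the candidates, so their preferences are tied together by the symmetry of distances, and we must handle mechanisms that are truthful only in expectation. See \citet{survey} for a survey of other models.

Several of our tools have antecedents. On the line, with distinct locations, {\sc Peeling} chooses a uniformly random block of $k$ consecutive agents, so it mixes order statistics in the spirit of \citet{Moulin}. The closed sets in its analysis form a convex geometry \citep{EJ}, and the counting argument is related to the sampling identities of \citet{Clarkson} and \citet{GW}. The acceptance test of Section~\ref{sec:sharing} uses the lunes of the relative neighbourhood graph \citep{Toussaint}. That a flexible number of winners can help with incentives is known from impartial selection \citep{BFK}.

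\section{Trees and Polyhedral Norms}\label{sec:trees}

We begin with the geometric property that our mechanism needs. Fix the reports. For a point $t\in X$, let $\prec_t$ order the agents by increasing distance from $t$, with ties broken by increasing index. An agent is \emph{extreme} in a set $R\subseteq N$ if it is the last agent of $R$ in $\prec_t$ for some $t\in X$. Let $\ex(R)$ be the set of extreme agents of $R$. By definition,
\begin{equation}\label{eq:hereditary}
j\in Q\subseteq R\ \text{ and }\ j\in\ex(R)\quad\Longrightarrow\quad j\in\ex(Q).
\end{equation}
We say that $X$ has \emph{farthest-point number at most $p$} if $|\ex(R)|\le p$ for every instance and every $R$.

\begin{lemma}\label{lem:number}
Every tree has farthest-point number at most $2$. Every polyhedral norm with $p$ facets has farthest-point number at most $p$.
\end{lemma}

\begin{proof}
For a tree, by \eqref{eq:hereditary} it suffices to show that every set of three agents contains one that is not extreme in it. Let $y$ be the point common to the three paths between their locations, and name the agents $a,b,c$ so that $c\prec_y a$ and $c\prec_y b$. Take any point $t$. Since $y$ is on the path between $x_a$ and $x_b$, it is on the path from $t$ to one of them, say $x_a$. Then
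\[
d(t,x_a)=d(t,y)+d(y,x_a)\ge d(t,y)+d(y,x_c)\ge d(t,x_c).
\]
Equality throughout requires $d(y,x_a)=d(y,x_c)$, in which case $c$ has a smaller index than $a$. So $c\prec_t a$, and $c$ is not extreme.

For a polyhedral norm, let $j$ be the last agent of $R$ in $\prec_t$, and choose $f$ with $d(t,x_j)=\langle a_f,x_j-t\rangle$. Every $i\in R$ satisfies
\[
\langle a_f,x_i-t\rangle\le d(t,x_i)\le d(t,x_j)=\langle a_f,x_j-t\rangle,
\]
and equality throughout implies $i\le j$. So $j$ has the largest index among the agents of $R$ that maximize $\langle a_f,x_i\rangle$. There is one such agent for each $f$.
\end{proof}

Suppose that $X$ has farthest-point number at most $p$, where $2\le p\le k$, and let $q=p-1$. A \emph{deck} is a sequence of $q$ identical \emph{keep} cards and $n-k$ identical \emph{discard} cards. The {\sc Peeling} mechanism works as follows.
\begin{enumerate}
\item Choose one of the $\binom{n-k+q}{q}$ decks uniformly at random. Let $R=N$, with all agents unmarked.
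\item While $|R|>k$ and $\ex(R)$ contains an unmarked agent, take the one of smallest index and draw the next card. On a keep card, mark the agent. On a discard card, remove it from $R$.
\item Output a set $S$ of $k$ agents with $\ex(R)\subseteq S\subseteq R$, chosen by any fixed rule.
\end{enumerate}
The deck cannot run out, since a discard card remains as long as $|R|>k$. The last step is possible since $|\ex(R)|\le p\le k\le|R|$.

To analyze the mechanism, we compare it with its execution on a subset $B$ of the agents. Call $Q\subseteq B$ \emph{closed in $B$} if, for every $j\in B\setminus Q$, there is a point $t$ such that $j$ comes after all agents of $Q$ in $\prec_t$. The point of the next lemma is that the number $c(Q)$ does not depend on $B$.

\begin{lemma}\label{lem:count}
Let $B\subseteq N$ with $|B|\ge k$. Run Step~2 starting from $R=B$, with a deck of $q$ keep cards and $|B|-k$ discard cards. The final set is closed in $B$ and has at least $k$ agents. Conversely, each such set $Q$ is the final set for exactly $c(Q)$ decks, where
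\[
c(Q)=\begin{cases}
1&\text{if }|Q|=k,\\
\binom{|Q|-k+q-|\ex(Q)|}{|Q|-k}&\text{if }|Q|>k\text{ and }|\ex(Q)|\le q,\\
0&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Each removed agent was last, in some order $\prec_t$, in a superset of the final set. So the final set is closed in $B$, and it clearly has at least $k$ agents.

Now fix a set $Q$ that is closed in $B$ with $|Q|\ge k$. Marked agents are never removed. Hence, in a run that ends with $Q$, an examined agent gets a keep card if and only if it belongs to $Q$. Consider the unique run in which cards are dealt by this rule from an unlimited supply.

Whenever $R\ne Q$ in this run, some agent of $R\setminus Q$ comes after all of $Q$ in some order $\prec_t$. The last agent of $R$ in this order is then extreme, outside $Q$, and unmarked. This has two consequences. First, the run continues until $R=Q$. Second, since marked agents stay extreme by \eqref{eq:hereditary}, at most $p-1=q$ agents are marked as long as $R\neq Q$. By the first consequence, the decks that end with $Q$ are exactly those that begin with the sequence of cards dealt in this run.

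If $|Q|=k$, the run stops as soon as $R=Q$. It has used all $|B|-k$ discard cards and at most $q$ keep cards, so exactly one deck begins in this way.

If $|Q|>k$, the run stops when $R=Q$ and the marked agents are precisely $\ex(Q)$. It has used $|B|-|Q|$ discard cards and $|\ex(Q)|$ keep cards. If $|\ex(Q)|>q$, no deck begins in this way. Otherwise, the remaining $|Q|-k$ discard cards and $q-|\ex(Q)|$ keep cards can come in any order.
\end{proof}

We can now show that the output looks the same from every point. Define $\varphi(b)=0$ for $b<k$, and
\begin{equation}\label{eq:phi}
\varphi(b)=\binom{b-k+q}{q}\Big/\binom{n-k+q}{q}\qquad\text{for }k\le b\le n.
\end{equation}

\begin{lemma}\label{lem:rank}
For all reports, every $t\in X$, and every initial segment $B$ of $\prec_t$, the output of {\sc Peeling} satisfies $\Pr[S\subseteq B]=\varphi(|B|)$.
\end{lemma}

\begin{proof}
This is clear if $|B|<k$, so let $|B|\ge k$. Let $Q$ be the final set of Step~2. Since $\ex(Q)\subseteq S\subseteq Q$, the sets $S$ and $Q$ have the same last agent in $\prec_t$. Therefore $S\subseteq B$ if and only if $Q\subseteq B$.

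Every agent outside $B$ comes after all of $B$ in $\prec_t$. So a subset of $B$ is closed in $N$ if and only if it is closed in $B$. By Lemma~\ref{lem:count} applied to $N$, the number of decks with $Q\subseteq B$ is thus the sum of $c(Q)$ over all sets $Q$ of size at least $k$ that are closed in $B$. By Lemma~\ref{lem:count} applied to $B$, this sum is the total number of decks for $B$, which is $\binom{|B|-k+q}{q}$.
\end{proof}

\begin{theorem}\label{thm:sp}
In every space with farthest-point number at most $p$, where $2\le p\le k$, the {\sc Peeling} mechanism is strategyproof-in-expectation. Moreover, for every $r\ge0$, reporting truthfully maximizes the probability that an agent's cost is at most $r$.
\end{theorem}

\begin{proof}
Let $t$ be the true location of agent $i$, and fix the other reports. Whatever $i$ reports, the agents whose reports are within distance $r$ of $t$ form an initial segment $B$ of $\prec_t$. By Lemma~\ref{lem:rank}, the cost of $i$ is at most $r$ with probability $\varphi(|B|)$. The report of $i$ affects $B$ only through whether $i\in B$, and a truthful report ensures that $i\in B$. Since $\varphi$ is non-decreasing, the second claim follows. The first follows by integrating the probability that the cost exceeds $r$.
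\end{proof}

\begin{theorem}\label{thm:upper}
In every space with farthest-point number at most $p$, where $2\le p\le k$, the approximation ratio of {\sc Peeling} is at most
\[
1+\frac{(p-1)(n-1)}{n-k+p-1}.
\]
In every metric space, the approximation ratio of {\sc Blind-Lottery} is at most $1+k(n-1)/n$.
\end{theorem}

\begin{proof}
{\sc Blind-Lottery} satisfies the conclusion of Lemma~\ref{lem:rank} with $q=k$ in \eqref{eq:phi}, so we treat both mechanisms together. In any order $\prec_t$, the last host has rank $b\ge k$ with probability
\[
\varphi(b)-\varphi(b-1)=\binom{b-k+q-1}{q-1}\Big/\binom{n-k+q}{q}\le\frac{q}{n-k+q}.
\]
Let $o$ be the location of a host in an optimal solution, and let $r_i=d(x_i,o)$. The optimal social cost is at least $\sum_i r_i$. If $j$ is the last host in $\prec_{x_i}$, then the cost of $i$ is at most $r_i+r_j$, and it is $0$ if $j=i$. Hence
\[
\E[\cost_i(S)]\le r_i+\frac{q}{n-k+q}\sum_{j\ne i}r_j.
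\]
Summing over $i$ gives a ratio of at most $1+q(n-1)/(n-k+q)$.
\end{proof}

For $n\ge2k$, the bound for {\sc Peeling} is below $2p-1$. If $p>k$, the bound for {\sc Blind-Lottery} is already below $p$. The bound for {\sc Peeling} is non-increasing in $n$, and equals $k+1-k/p$ at $n=k+1$.

We next show that {\sc Peeling} is optimal on trees. Consider a star with unit edges, in which some agents are assigned leaves of their own. For a set $A$ of such agents, let $I_A$ be the instance in which the agents of $A$ are at their leaves and all others are at the center. Given a mechanism, let $h(A)$ be the probability that $S\cap A\neq\emptyset$ in $I_A$. In $I_{\{i\}}$, the social cost is $n$ if $i$ is a host and $1$ otherwise. So the approximation ratio is at least
\begin{equation}\label{eq:outlier}
1+(n-1)\cdot h(\{i\}).
\end{equation}

\begin{lemma}\label{lem:star}
For any strategyproof-in-expectation mechanism, every set of $n-k+1$ agents with leaves of their own contains an agent $i$ with $h(\{i\})\ge 1/(n-k+1)$.
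\end{lemma}

\begin{proof}
Let $|A|=a\ge2$ and $i\in A$. Whether $i$ reports its leaf or the center, its cost in $I_A$ is $2$ if $S$ meets $A\setminus\{i\}$, and $1$ otherwise. So strategyproofness gives
\[
h(A\setminus\{i\})\ge\Pr\nolimits_{I_A}[S\text{ meets }A\setminus\{i\}].
\]
A set that meets $A$ meets $A\setminus\{i\}$ for at least $a-1$ choices of $i\in A$. Averaging over $i$, we find an agent with $h(A\setminus\{i\})\ge\frac{a-1}{a}\,h(A)$. A set $A$ of $n-k+1$ agents has $h(A)=1$. Removing agents one at a time until one is left proves the claim.
\end{proof}

\begin{theorem}\label{thm:star}
On a star with $n-k+1$ leaves, every strategyproof-in-expectation mechanism has approximation ratio at least $1+\frac{n-1}{n-k+1}$. On a star with $n$ leaves, every universally strategyproof mechanism has approximation ratio at least $1+k(n-1)/n$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:star} and \eqref{eq:outlier}. For the second, give each agent its own leaf. For a deterministic strategyproof mechanism, $h$ takes only the values $0$ and $1$. By Lemma~\ref{lem:star}, the set $\{i:h(\{i\})=1\}$ meets every set of $n-k+1$ agents, so it has at least $k$ elements. Any distribution over such mechanisms therefore has $\sum_i h(\{i\})\ge k$, and we apply \eqref{eq:outlier} to an agent with $h(\{i\})\ge k/n$.
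\end{proof}

For $n=k+1$, the first star has two leaves and is part of the line. So the optimal ratio in the worst case over $n$ is exactly $k/2+1$, both on the line and on trees. The lower bound of $k/2+1$ also holds in every normed space, since such a space contains a line.

\section{Euclidean and General Metric Spaces}\label{sec:general}

On a tree, {\sc Peeling} makes a lone outlier a host with probability only $1/(n-k+1)$. We now show that in Euclidean spaces of unbounded dimension this probability cannot be kept below $(2k-n)/n$.

We first replace locations by matrices of distances. In this section, a \emph{matrix} $w$ assigns a number $w_{ij}=w_{ji}\in[0,1]$ to each pair of distinct agents. \emph{Row $i$} consists of all entries that involve agent $i$. A \emph{rule} assigns to each matrix $w$ a distribution $P(w)$ over solutions. It is \emph{symmetric} if renaming the agents in $w$ renames them in the same way in $P(w)$. It is \emph{truthful} if, whenever $w$ and $w'$ differ only in row $i$,
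\begin{equation}\label{eq:truthful}
\E_{S\sim P(w)}\Big[\max_{\ell\in S\setminus\{i\}}w_{i\ell}\Big]\le
\E_{S\sim P(w')}\Big[\max_{\ell\in S\setminus\{i\}}w_{i\ell}\Big].
\end{equation}
Let $e_j(w)=\Pr_{S\sim P(w)}[j\notin S]$ be the probability that $j$ is excluded. For every $w$,
\begin{equation}\label{eq:budget}
\sum_{j\in N}e_j(w)=n-k.
\end{equation}
Agent $i$ \emph{targets} $j$ if $w_{ij}=1$ and all other entries of row $i$ are $0$. Let $L_j$ be the matrix in which all agents other than $j$ target $j$.

\begin{lemma}\label{lem:reduction}
Fix $n$, $k$ and $\rho$. Suppose that, for every $D$, Euclidean $\R^D$ admits a strategyproof-in-expectation mechanism with approximation ratio at most $\rho$. Then there is a symmetric truthful rule with
\[
e_j(L_j)\ge1-\frac{\rho-1}{n-1}\qquad\text{for every }j.
\]
\end{lemma}

\begin{proof}
We first construct the rule on the matrices with entries in a finite set $V$, where $\{0,1\}\subseteq V\subseteq[0,1]$. Let $G$ be the cyclic group of order $|V|$, and fix a bijection $\nu:G\to V$.

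\medskip\noindent{\bf The space.}
Take a point $z$, and a point $(i,a)$ for each agent $i$ and each vector $a\in G^{N\setminus\{i\}}$. For a small $\gamma>0$ and $i\ne j$, let
\[
d\big((i,a),(j,b)\big)=1+\gamma\cdot\nu(a_j+b_i).
\]
All other pairs of distinct points are at distance $1$. Consider the square array with entries $\frac12\big(d(z,u)^2+d(z,v)^2-d(u,v)^2\big)$, indexed by the points $u,v\neq z$. As $\gamma\to0$, it tends to the positive definite array with $1$ on the diagonal and $1/2$ elsewhere. For small $\gamma$ it is therefore a Gram matrix, and so the distances are realized in some Euclidean space, with $z$ at the origin. Let $M$ be the assumed mechanism for that space.

\medskip\noindent{\bf The rule.}
Given $w$, independently for each pair $\{i,j\}$, choose $(a^i_j,a^j_i)\in G^2$ uniformly subject to $\nu(a^i_j+a^j_i)=w_{ij}$. Run $M$ with each agent $i$ located at $(i,a^i)$, and let $P(w)$ be the distribution of the resulting set of hosts.

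\medskip\noindent{\bf Truthfulness.}
Let $w$ and $w'$ differ only in row $i$. For each $j\ne i$, we may draw $a^j_i$ uniformly and then let the required entry determine $a^i_j$. So the random instances for $w$ and $w'$ can be coupled to differ only in the location of agent $i$. Regard its location for $w$ as the true one. The facility it may host is at distance at most $1$ under either report, and $S$ always contains another host, which is at distance at least $1$. Under either report, its cost is therefore $1+\gamma\max_{\ell\in S\setminus\{i\}}w_{i\ell}$. Averaging the strategyproofness of $M$ over the coupling gives \eqref{eq:truthful}.

\medskip\noindent{\bf The outlier.}
Take any instance generated from $L_j$, and move the agents other than $j$ to $z$, one at a time. Measured from its location before the move, the cost of the moving agent is $1+\gamma$ if $j\in S$ and $1$ otherwise, under both reports. By strategyproofness, no move decreases $\Pr[j\in S]$. In the final instance, $n-1$ agents are at $z$ and $j$ is at distance $1$ from them. The optimal social cost is $1$, and that of $M$ is $1+(n-1)\Pr[j\in S]\le\rho$. This gives the bound on $e_j(L_j)$.

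\medskip
Renaming the agents by a uniformly random permutation before applying the rule, and undoing the renaming afterwards, makes the rule symmetric and preserves the other two properties.

Finally, the set of all rules is a product of simplices, so it is compact. For each finite $V$, the rules that have the three properties on the matrices with entries in $V$ form a non-empty closed set. These sets shrink as $V$ grows, so any finitely many of them intersect. Hence they all have a rule in common.
\end{proof}

From now on, fix a symmetric truthful rule. Let $u$ be a matrix on a subset $U$ of the agents, and let $j\in U$. Extend $u$ to $N$ by letting every agent outside $U$ target $j$, and define $v(u,j)$ to be the probability that $j$ is excluded in the extended matrix. By symmetry, $v(u,j)$ does not depend on the names of the agents in $U$. We write $w|_U$ for the restriction of $w$ to $U$.

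\begin{lemma}\label{lem:compare}
Let $w$ be a matrix and $j$ an agent.
\begin{enumerate}
\item[(a)] For every set $U$ containing $j$, we have $e_j(w)\le v(w|_U,j)$.
\item[(b)] Let $\eta>0$. Suppose that $w_{ij}>0$ and $w_{i\ell}\le\eta\, w_{ij}$ for all $\ell\notin\{i,j\}$. If $w'$ differs from $w$ only in row $i$, then $e_j(w)\ge e_j(w')-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $i$ targets $j$, the maximum in \eqref{eq:truthful} is the indicator of $j\in S$. So, with the other entries fixed, targeting $j$ is a choice of row $i$ that maximizes $e_j$. Making the agents outside $U$ target $j$, one at a time, proves (a).

For (b), the left side of \eqref{eq:truthful} is at least $w_{ij}(1-e_j(w))$, and the right side is at most $w_{ij}(1-e_j(w'))+\eta\,w_{ij}$.
\end{proof}

The next lemma is the heart of the argument. We construct a matrix for which the upper bounds of part~(a), with $U=\{1,\dots,j\}$, are almost tight for all $j$ at once. We then apply part~(a) to other matrices in which the same submatrices appear with different multiplicities.

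\begin{lemma}\label{lem:chains}
Every symmetric truthful rule satisfies $e_1(L_1)\le (n-k)/\lceil n/2\rceil$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $s_1=0,s_2,\dots,s_j$ be integers with $s_b\ge s_{b-1}+n$ for $2\le b\le j$. The \emph{chain} $C(s_1,\dots,s_j)$ is the matrix on $\{1,\dots,j\}$ whose entry for $a<b$ is $\eta^{s_b-a}$.

We fix the exponents one at a time. Let $C_1=C(s_1)$ and $\psi_1=v(C_1,1)=e_1(L_1)$. For $j=2,\dots,n$, given $s_1,\dots,s_{j-1}$, let
\begin{equation}\label{eq:psi}
\psi_j=\sup\big\{v\big(C(s_1,\dots,s_{j-1},s),j\big): s\in\mathbb Z,\ s\ge s_{j-1}+n\big\}.
\end{equation}
Choose $s_j$ so that $C_j=C(s_1,\dots,s_j)$ satisfies $v(C_j,j)\ge\psi_j-\eta$.

\medskip\noindent{\bf One chain.}
Fix $j$. Starting from $C_n$, make the agents $b=j+1,\dots,n$ target $j$, in this order. Just before row $b$ is changed, its entry for $j$ is $\eta^{s_b-j}$, and its other entries are:
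\begin{itemize}
\item $\eta^{s_b-a}$ for each $a<j$;
\item $0$ for each $a$ with $j<a<b$, since $a$ already targets $j$;
\item $\eta^{s_a-b}\le\eta^{s_b}$ for each $a>b$.
\end{itemize}
Each of these is at most $\eta\cdot\eta^{s_b-j}$. By Lemma~\ref{lem:compare}(b), each change raises $e_j$ by at most $\eta$. After all changes, $e_j$ equals $v(C_j,j)$. Thus $e_j(C_n)\ge\psi_j-n\eta$, and \eqref{eq:budget} gives
\begin{equation}\label{eq:one}
\sum_{j=1}^n\psi_j\le n-k+n^2\eta.
\end{equation}

\medskip\noindent{\bf Two chains.}
Let $1\le m\le n/2$. Name the agents $a_1,\dots,a_{n-m}$ and $b_1,\dots,b_m$. Let $w$ be a copy of $C_{n-m}$ on the first group and a copy of $C_m$ on the second. With $K=s_n+2n$, let the entry for $a_x$ and $b_y$ be $\eta^{K-x-y}$. We bound each exclusion probability using Lemma~\ref{lem:compare}(a) and \eqref{eq:psi}.
\begin{itemize}
\item For $x\le m$, the restriction of $w$ to $(b_1,\dots,b_m,a_x)$ is $C(s_1,\dots,s_m,K-x)$. Since $K-x\ge s_m+n$, we have $e_{a_x}(w)\le\psi_{m+1}$.
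\item For $x>m$, the restriction of $w$ to $(a_1,\dots,a_x)$ is $C_x$. So $e_{a_x}(w)\le\psi_x$.
\item For each $y$, the restriction of $w$ to $(a_1,\dots,a_{n-m},b_y)$ is $C(s_1,\dots,s_{n-m},K-y)$. Since $K-y\ge s_{n-m}+n$, we have $e_{b_y}(w)\le\psi_{n-m+1}$.
\end{itemize}
By \eqref{eq:budget},
\begin{equation}\label{eq:two}
n-k\le m\,\psi_{m+1}+\sum_{x=m+1}^{n-m}\psi_x+m\,\psi_{n-m+1}.
\end{equation}

\medskip\noindent{\bf Combining the inequalities.}
Let $F_m$ be the sum of the first $m$ terms of $\psi_1,\dots,\psi_n$, and let $T_m$ be the sum of the last $m$ terms, with $T_0=0$. By \eqref{eq:one} and \eqref{eq:two},
\[
F_m-m\,\psi_{m+1}\le m\,\psi_{n-m+1}-T_m+n^2\eta=(m-1)T_m-m\,T_{m-1}+n^2\eta.
\]
Define $g_0=0$ and $g_m=\frac{(m-1)T_m}{m(m+1)}$ for $m\ge1$. We have $g_{m-1}\le T_{m-1}/(m+1)$; this is trivial for $m=1$, and follows from $(m-2)(m+1)\le(m-1)m$ and $T_{m-1}\ge0$ for $m\ge2$. Dividing the last display by $m(m+1)$, we obtain
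\[
\frac{F_m}{m}-\frac{F_{m+1}}{m+1}=\frac{F_m-m\,\psi_{m+1}}{m(m+1)}\le g_m-g_{m-1}+\frac{n^2\eta}{m(m+1)}.
\]
Let $H=\lceil n/2\rceil$, and sum over $m=1,\dots,H-1$. Both sides telescope, so
\[
\psi_1\le\frac{F_H}{H}+g_{H-1}+n^2\eta\le\frac{F_H+T_{H-1}}{H}+n^2\eta\le\frac{n-k+n^2\eta}{H}+n^2\eta.
\]
The last step uses \eqref{eq:one} and $2H-1\le n$. Since $\psi_1=e_1(L_1)$ does not depend on $\eta$, letting $\eta\to0$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:general}
For all $n>k\ge2$, there is a dimension $D$ such that every strategyproof-in-expectation mechanism on Euclidean $\R^D$ has approximation ratio greater than $2k-n$.
\end{theorem}

\begin{proof}
Suppose that a ratio of at most $\rho$ is achievable in every dimension. By Lemmas~\ref{lem:reduction} and~\ref{lem:chains},
\[
1-\frac{\rho-1}{n-1}\le\frac{2(n-k)}{n}.
\]
Hence $\rho\ge1+(n-1)(2k-n)/n=2k-n+2(n-k)/n>2k-n$. So there is a dimension in which the ratio $2k-n$ is not achievable.
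\end{proof}

For $n=k+1$, this lower bound is $k-1$, while {\sc Blind-Lottery} has ratio below $k+1$ for every $n$. More generally, for any fixed $\delta>0$ and $k<n\le(2-\delta)k$, the optimal ratio over all metric spaces is $\Theta(k)$.

\section{Facilities That May Share a Host}\label{sec:sharing}

The proof of Theorem~\ref{thm:general} uses \eqref{eq:budget} once as an upper bound and once as a lower bound. We now show that a little slack removes the obstruction in every metric space. For $\varepsilon\in(0,1)$, an \emph{$\varepsilon$-sharing} mechanism outputs a non-empty set $S$ of at most $k$ hosts, with $\E|S|\ge(1-\varepsilon)k$ in every instance. The remaining $k-|S|$ facilities are placed with hosts that already have one, which does not affect any cost. We still compare with the best solution that has $k$ distinct hosts.

Order all pairs of agents by the distance between their reports, breaking ties by a fixed order on the pairs. The \emph{longest} pair of a set of agents is its last pair in this order. For integers $q\ge2$ and $m\ge0$ with $q+m\le n$, the {\sc Lune}$(q,m)$ mechanism chooses uniformly at random a set $A$ of $q$ \emph{anchors} and a disjoint set of $m$ \emph{candidates}. It accepts a candidate $j$ if there are two anchors $u,v$ such that $\{u,v\}$ is the longest pair of $\{u,v,j\}$. The hosts are the anchors and the accepted candidates.

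\begin{lemma}\label{lem:lune}
In every metric space, {\sc Lune}$(q,m)$ is universally strategyproof and has approximation ratio at most $1+3q/2$. The expected number of rejected candidates is at most $2m/(q+1)$, with equality if $q=2$.
\end{lemma}

\begin{proof}
Fix the anchors and the candidates. An agent that is neither has no influence. A candidate influences only the facility it may host itself, which is at distance $0$ if it is truthful.

Now consider an anchor $a$, and let $r$ be the largest distance from its true location to another anchor. Its cost is at least $r$ under any report. Let $j$ be a candidate at distance more than $r$ from this location that is accepted when $a$ is truthful. For each other anchor $v$, the pair $\{a,j\}$ is longer than $\{a,v\}$. So $j$ is accepted because of two anchors other than $a$, and it is then accepted under every report of $a$. Hence $a$ cannot lower its cost.

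Define $r_i$ as in the proof of Theorem~\ref{thm:upper}. If $j$ is accepted because of $u$ and $v$, then it is within distance $d(x_u,x_v)\le r_u+r_v$ of both. So, for every agent $i$,
\[
d(x_i,x_j)\le r_i+\min\{r_u,r_v\}+r_u+r_v\le r_i+\frac32\sum_{a\in A}r_a.
\]
The last bound also holds when $j$ is an anchor. Since $\E\big[\sum_{a\in A}r_a\big]=\frac qn\sum_i r_i$, summing over $i$ gives the ratio.

A candidate $j$ can be rejected only if it belongs to the longest pair of $A\cup\{j\}$. For $q=2$, this condition is also sufficient. Given the set $A\cup\{j\}$, each of its $q+1$ agents is equally likely to be the candidate, so the condition holds with probability $2/(q+1)$.
\end{proof}

\begin{theorem}\label{thm:sharing}
For every metric space, all $n>k\ge2$, and every $\varepsilon\in(0,1)$, there is a universally strategyproof $\varepsilon$-sharing mechanism with approximation ratio at most $1+3/\varepsilon$.
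\end{theorem}

\begin{proof}
Let $q=\lceil2/\varepsilon\rceil-1$, so that $2\le q\le2/\varepsilon$ and $2/(q+1)\le\varepsilon$. If $q\le k$, use {\sc Lune}$(q,k-q)$ and apply Lemma~\ref{lem:lune}. Otherwise, use {\sc Blind-Lottery}, whose ratio is at most $1+k\le1+2/\varepsilon$.
\end{proof}

The dependence on $\varepsilon$ is optimal up to a constant factor, already on stars.

\begin{theorem}\label{thm:sharing-lower}
Let $1/k\le\varepsilon\le1/16$ and $n=k+\lceil\varepsilon k\rceil$. On a star with $n$ leaves, every strategyproof-in-expectation $\varepsilon$-sharing mechanism has approximation ratio at least $1/(24\varepsilon)$.
\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:star}. The only change in its argument is that a truthful agent $i\in A$ has cost $0$ if $S=\{i\}$. So strategyproofness gives
\[
h(A\setminus\{i\})\ge\Pr\nolimits_{I_A}[S\text{ meets }A\setminus\{i\}]-\Pr\nolimits_{I_A}[S=\{i\}].
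\]
By Markov's inequality for $k-|S|$, we have $\Pr[|S|=1]\le\varepsilon k/(k-1)\le1/8$. For $|A|=a\ge2$, averaging over $i\in A$ thus gives an agent with
\[
h(A\setminus\{i\})+\frac18\ge\frac{a-1}{a}\Big(h(A)+\frac18\Big).
\]
Let $s=\lceil\varepsilon k\rceil\le2\varepsilon k$, and start with $|A|=3s\le n$. Only $k-2s$ agents are at the center, so Markov's inequality gives $h(A)\ge1/2$. Removing agents one at a time, we reach a set $A'$ of $s$ agents with $h(A')\ge\frac13\cdot\frac58-\frac18=\frac1{12}$. In $I_{A'}$ there are $k$ agents at the center. The optimal social cost is at most $s$, while the expected social cost of the mechanism is at least $k/12$.
\end{proof}

The {\sc Lune} mechanism also explains why the proof of Theorem~\ref{thm:general} needs $n$ to be small relative to $k$. That proof uses only that $|S|\ge2$ always and that $\E|S|=k$ in every instance. When $n\ge3k-4$, {\sc Lune}$(2,3k-6)$ has both properties and has ratio at most $4$, by Lemma~\ref{lem:lune}. Under these weaker requirements, the optimal ratio over all metric spaces therefore drops from $\Theta(k)$ for $n\le(2-\delta)k$ to a constant for $n\ge3k$.

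\section{Conclusion and Open Problems}\label{sec:open}

For the max-variant, we determined the optimal randomized approximation ratio over the class of trees for all $n$ and $k$. In the worst case over $n$, we determined it exactly on the line, and up to an additive $2$ in general metric spaces. We also showed that allowing a small fraction of the facilities to share hosts makes the ratio constant in every metric space.

The main question left open is whether a constant ratio with exactly $k$ hosts is possible in every metric space when $n$ is a large multiple of $k$. By the remark above, a negative answer would have to use more than the expected number of hosts. Our compactness argument also gives no explicit dimension in Theorem~\ref{thm:general}. The Euclidean plane and the circle are natural next cases: their farthest-point number is unbounded, so {\sc Peeling} does not apply, and our lower bound does not cover them. Finally, it would be interesting to find the exact ratio on the line for each $n$, and the right dependence on the number of facets in polyhedral norms.

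\end{document}
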